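# The detection threshold for Gaussian noise at an unknown convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $N$ points are drawn uniformly from an unknown convex body that lies between two fixed concentric balls in $\mathbb R^d$, with $d\ge2$ fixed. Each point is observed with an independent centered Gaussian error of unknown, possibly singular, covariance. We determine the exponent of the smallest noise standard deviation that can be distinguished from zero. It is $N^{-\alpha_d}$, where
$$\alpha_d=\frac{7d+13}{2(d+1)(d+4)}.$$
A test based on close pairs attains this order. No test improves it by a power of $N$, even if the noise acts along one known direction. The threshold lies strictly between the order $N^{-1}$ for a known body and the accuracy $N^{-2/(d+1)}$ with which the body can be estimated. The lower bound imitates independent errors by random convex ridges. We also estimate the variance of sufficiently small noise of known shape. Finally, we show that for $d\ge5$ uniformity on an unknown convex support cannot be tested at the parametric total variation rate against log-concave alternatives.

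**Contents**

1. Introduction
2. Detection and estimation of small noise at an unknown body
   - 2.1 Statement of the results
   - 2.2 A measurement on close pairs
   - 2.3 Testing and estimation upper bounds
3. Imitation of Gaussian noise by convex ridges
   - 3.1 Results
   - 3.2 The likelihood in one boundary cell
   - 3.3 Maximal points and smoothness
   - 3.4 Ridges and three extrapolations
   - 3.5 The error in one cell
   - 3.6 From one cell to the body

## 1 Introduction

A hard boundary is very sensitive to noise. Schubr [1] uses the Gaussian blur of a uniform law as the least favorable alternative in tests of the ball and the cube, and computes the information that faces and edges carry about the noise covariance. By those results, noise of standard deviation $N^{-1}$ is already visible. They require the body to be known. An unknown body can be located only to accuracy $N^{-2/(d+1)}$, so one may ask how much of the boundary information remains.

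Section 2 states the answer and proves the upper bounds. Noise far below the accuracy of any estimate of the body is still detectable, because it decorrelates the boundary positions seen by two nearby observations. Slightly rounded ridges have the same effect, and convexity limits only their total curvature. Section 3 shows that such ridges can imitate the noise in the full sample, which gives the matching exponent.

## 2 Detection and estimation of small noise at an unknown body

We compare one statistic of close pairs at two scales. Without noise, its normalized mean is almost independent of the scale, for every convex body. Noise lowers the mean more at the finer scale. The convex hull of half of the sample supplies the location and shape of the windows in which pairs are counted.

### 2.1 Statement of the results

Fix $d\ge2$ and $R\ge2d$. Write $B(r)$ for the centered Euclidean ball of radius $r$, and let $\mathcal K$ be the class of convex bodies with $B(1)\subset K\subset B(R)$. Let $P_{K,\Sigma}$ be the law of $X+Z$, where $X$ is uniform on $K$ and $Z$ is independent and centered Gaussian with positive semidefinite covariance $\Sigma$. We observe $N$ independent copies. Write $\|\Sigma\|$ for the operator norm, and put
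$$\sigma_N=N^{-\alpha_d},\qquad \alpha_d=\frac{7d+13}{2(d+1)(d+4)}.$$

**Theorem 2.1.** *Consider testing $\Sigma=0$, with both error probabilities taken in the worst case over $K\in\mathcal K$.*

*(i) For any prescribed positive error bounds there are a constant $C$ and, for all large $N$, a test meeting these bounds against every $\Sigma$ with $\|\Sigma\|^{1/2}\ge C\sigma_N$.*

*(ii) Fix $\delta>0$ and a unit vector $e$. Against $\Sigma=\sigma^2ee^\top$ with $\sigma\le N^{-\delta}\sigma_N$, the smallest possible sum of the two error probabilities tends to one.*

**Theorem 2.2.** *Let $\Sigma=\sigma^2\Sigma_0$, where $\Sigma_0$ is known and $\|\Sigma_0\|=1$. Suppose*
$$0\le\sigma\le\bar\sigma_N:=N^{-(3d+7)/((d+1)(d+4))}.$$
*There is a randomized estimator with $\widehat\sigma^2-\sigma^2=O_P(\sigma_N^2)$, uniformly in $K\in\mathcal K$ and $\sigma$. If $\Sigma_0$ has rank one, this order cannot be improved by a power of $N$.*

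**Corollary 2.3.** *Fix $\delta>0$. Consider testing that the law is uniform on some $K\in\mathcal K$, against log-concave laws at total variation distance at least $N^{-\alpha_d-\delta}$ from every uniform law. The smallest possible sum of the worst-case errors tends to one. In particular, separation of order $N^{-1/2}$ is unattainable for $d\ge5$.*

The first few exponents are as follows.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| detecting noise, body known | $1$ | $1$ | $1$ | $1$ |
| detecting noise, body unknown | $3/4$ | $17/28$ | $41/80$ | $4/9$ |
| estimating the body without noise | $2/3$ | $1/2$ | $2/5$ | $1/3$ |

The first row follows from [1, Theorem 7.1], and the last is the minimax rate in [2]. Theorem 2.1 determines the minimax exponent for unknown covariance and for noise in a known direction. It leaves a factor $N^{o(1)}$ between the bounds. When the noise is known to be isotropic, only the upper bounds are proved here.

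Brunel, Klusowski and Yang [3] estimate a convex support under fixed Gaussian noise. Butucea and Matias [4] and Kneip, Simar and Van Keilegom [5] treat a fixed unknown noise level. The rates in these problems are logarithmic. Berrendero, Cuevas and Pateiro-López [6] give a test of uniformity on an unknown support. To our knowledge, the detection threshold at an unknown convex body had not been determined.

Two ideas come from other settings. Reading the width of an interface from a departure from Porod's scaling law is standard in small-angle scattering [7]. In variance estimation for regression with random design, close pairs give the optimal estimator, and a rough regression function imitates the noise [8]. Here the imitation must preserve convexity, and it must be accurate in the presence of a hidden boundary.

### 2.2 A measurement on close pairs

Put
$$n=d-1,\qquad h=N^{-1/(d+1)},\qquad M=h^{-n},\qquad \rho=M^{-1/(d+4)}.$$
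Then $Nh^2=M$, $h\le\rho$, $\sigma_N=h^2\rho^{3/2}$ and $\bar\sigma_N=h^2\rho$. Write $\sigma=\|\Sigma\|^{1/2}$ and $\eta=\sigma/h^2$. Constants in this section depend only on $d$, $R$ and the error bounds.

Let $P$ be the convex hull of the first $\lfloor N/2\rfloor$ observations. Call it *regular* if $B(3/4)\subset P\subset B(R+1)$. Fix a unit vector $e$ and use orthogonal coordinates $y=(x,t)\in\mathbb R^n\times\mathbb R$ with $t=y\cdot e$. Let $a$ and $\widehat a$ be the concave functions describing the upper boundaries of $K$ and $P$. Fix a centered cube $\Omega\subset\{|x|\le1/8\}$. On $\{|x|\le1/2\}$ we have $|\nabla a|\le2R$, so the Hessian measure of $a$ has bounded mass there. Consequently
$$\int_\Omega|a(x+z)-a(x)-\nabla a(x)\cdot z|\,dx\le C|z|^2\qquad(|z|\le1/4).\tag{1}$$

Divide $\Omega$ into congruent cubes $D$ with side between $h$ and $2h$. Let $\ell_D$ be the $L^2(D)$ projection of $\widehat a$ onto the affine functions. If $P$ is regular, $\ell_D$ has bounded slope and its value at the center of $D$ lies in $[1/2,R+1]$.

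Put $g(u)=e^{-u^2/2}$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^n$. For $r\in\{\rho,2\rho\}$ and $x\in D$, define
$$k_r(y,y')=-\frac{g(u)}{(rh)^n(rh^2)^2}\,\gamma\Big(\frac{x'-x}{rh}\Big)\,g''\Big(\frac{u-u'}r\Big),\qquad u=\frac{t-\ell_D(x)}{h^2},\quad u'=\frac{t'-\ell_D(x')}{h^2}.$$
Set $k_r=0$ when $x\notin\Omega$. Let $\widehat T_r$ be the average of $k_r$ over ordered pairs of distinct observations from the second half of the sample. Let $T_r=\mathbb E[\widehat T_r\mid P]$. For almost every $x\in D$, put
$$b=\frac{a-\ell_D}{h^2},\qquad v=\frac{\nabla a-\nabla\ell_D}{h},\qquad s^2=\frac{(-\nabla a,1)^\top\Sigma\,(-\nabla a,1)}{h^4},$$
$$I_r=\big(1+|v|^2+2s^2/r^2\big)^{-1/2}.$$

**Lemma 2.4.** *Suppose $P$ is regular.*

*(a) $\operatorname{Var}(\widehat T_r\mid P)\le C\rho^2$.*

*(b) If $\eta\le C_1$, then, with constants depending also on $C_1$,*
$$T_r=\frac1{|K|^2}\int_\Omega g(b)I_r\,dx+O(\rho+\eta),\qquad T_r\le\frac1{|K|^2}\int_\Omega I_r\,dx+O(\rho).$$

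*(c) If $\Sigma\ne0$ and $e$ is within $1/(100R)$ of a unit eigenvector $w$ for its largest eigenvalue, then $T_r\le C(\eta^{-1}+h^2)$.*

*Proof.* (a) The observation density $f$ is at most $1/|K|$. Direct integration gives
$$\sup|k_r|\le\frac C{(\rho h)^n(\rho h^2)^2},\qquad \iint|k_r|\le\frac C\rho.$$
The integral of $|k_r|$ in either variable alone is at most $C/(\rho h^2)$. The variance formula for a U-statistic now gives
$$\operatorname{Var}(\widehat T_r\mid P)\le\frac C{Nh^2\rho^2}+\frac C{N^2h^{n+4}\rho^{n+3}}\le\frac{C'}{M\rho^{d+2}}=C'\rho^2.$$

(b) Write $f(y)=|K|^{-1}\mathbb E\,\mathbf 1_K(y-Z)$, and use an independent copy $Z'$ for $y'$. Substitute $x'=x+rhG$, with $G$ standard Gaussian. Up to errors smaller than every power of $N$, we may assume $|Z|,|Z'|,|x'-x|\le h$ and extend both vertical integrals downward to $-\infty$. Their upper limits in the variables $u,u'$ are
$$B=\frac{a(x-Z_x)+Z_t-\ell_D(x)}{h^2},\qquad B'=\frac{a(x'-Z'_x)+Z'_t-\ell_D(x')}{h^2}.$$
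Integrating first in $u'$ and then by parts in $u$ gives
$$-\frac1{r^2}\int_{-\infty}^B\int_{-\infty}^{B'}g(u)g''\Big(\frac{u-u'}r\Big)du'\,du=g(B)\,g\Big(\frac{B-B'}r\Big)+O(r).$$

Replace $a$ in $B$ and $B'$ by its tangent function at $x$. By (1), the integrated expected error is at most
$$C\,\frac{r^2h^2+\sigma^2}{rh^2}=O(\rho).$$
After the replacement, $B=b+\zeta$ and $B'=b+r\,v\cdot G+\zeta'$, where $\zeta,\zeta'$ are independent $N(0,s^2)$ variables. Thus
$$T_r=\frac1{|K|^2}\int_\Omega\mathbb E\Big[g(b+\zeta)\,g\Big(\frac{\zeta-\zeta'}r-v\cdot G\Big)\Big]dx+O(\rho).$$
The second factor has expectation $I_r$. The first is at most one, and differs from $g(b)$ by $O(\eta)$ in mean.

(c) First suppose $\Sigma$ is invertible, and let $\gamma_\Sigma$ be the noise density. Let $y_\perp$ be the component of $y$ orthogonal to $w$, and assume $|y_\perp|\le1/2$. Since $B(1)\subset K$, the outer unit normal at $p\in\partial K$ has inner product at least $1/2$ with $p-y_\perp$. Two applications of the divergence theorem give
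$$|K|\,|\nabla f(y)|\le\int_{\partial K}\gamma_\Sigma(y-p)\,dS(p)\le2\int_K\operatorname{div}_p\big[(p-y_\perp)\gamma_\Sigma(y-p)\big]dp.$$
The last integral equals
$$\mathbb E\Big[\mathbf 1_K(y-Z)\Big(d-Z^\top\Sigma^{-1}Z+\frac{(y\cdot w)(Z\cdot w)}{\sigma^2}\Big)\Big]\le d+\frac{|y|}\sigma.$$
Hence $f$ has Lipschitz constant $C(1+1/\sigma)$ on $\{|x|\le1/4,\ 0\le t\le R+2\}$. For singular $\Sigma$, add a small multiple of the identity and pass to the limit.

Since $\int g''=0$, it follows that $|\int k_r(y,y')f(y')\,dy'|\le Cg(u)(1+1/\sigma)$, apart from Gaussian tails. Finally, $\int_{\Omega\times\mathbb R}g(u)\,dy\le Ch^2$. ∎

### 2.3 Testing and estimation upper bounds

For noiseless observations, the missed volume satisfies $\mathbb E|K\setminus P|\le C_d|K|N^{-2/(d+1)}$ for every convex body [9, 10]. Also, $P$ is regular with probability tending to one, uniformly over $\mathcal K$.

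The affine projection on a cube is bounded in $L^1$. Apply the $L^1$ Poincaré inequality on each cube to $\nabla a$, and then to $a$ minus an affine function. Summing over the cubes gives
$$\int_\Omega(|b|+|v|)\,dx\le C+Ch^{-2}\int_\Omega|a-\widehat a|\,dx.$$
By Markov's inequality, with any prescribed probability less than one,
$$|b|+|v|\le C\quad\text{on at least half of }\Omega.\tag{2}$$

*Proof of Theorem 2.1(i).* Let $e$ run through a fixed $1/(100R)$-net of the unit sphere. Reject if $P$ is not regular, or if for some $e$
$$\widehat T_\rho<c_0\qquad\text{or}\qquad\widehat T_{2\rho}-\widehat T_\rho>C_0\rho.$$
Under the null, $I_\rho=I_{2\rho}$. Lemma 2.4(a), (b) and (2) control the type I error when $c_0$ is small and $C_0$ is large.

Under an alternative, choose $e$ as in Lemma 2.4(c). Then $(-\nabla a,1)\cdot w\ge1/2$, so $s\ge\eta/2$ on $\Omega$. By Chebyshev's inequality, outside an event of the prescribed small probability, acceptance implies that $P$ is regular and
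$$T_\rho\ge c_0/2,\qquad T_{2\rho}-T_\rho\le C\rho.$$
Part (c) now gives $\eta\le C_1$. The second bound in part (b) gives $T_\rho\le C\rho/\eta+C\rho$, and hence $\eta\le C\rho$. The first formula in part (b) therefore holds with error $O(\rho)$. In particular, $\int g(b)I_\rho\ge c$, and Hölder's inequality gives $\int g(b)I_\rho^3\ge c'$. Since
$$I_{2\rho}-I_\rho\ge\frac{3s^2}{4\rho^2}I_\rho^3,$$
we conclude that $\eta^2/\rho^2\le C\rho$. This says that $\sigma\le C'\sigma_N$. ∎

*Proof of the upper bound in Theorem 2.2.* Take $e$ to be a leading unit eigenvector of $\Sigma_0$. With probability tending to one, every error has norm at most $h^2$. The noisy and noiseless hulls are then within Hausdorff distance $h^2$. Thus regularity and (2) still hold with any prescribed probability. Condition on such a hull.

Put $\tau_0=\sigma^2/\bar\sigma_N^2$. For $0\le\tau\le1$, add $\sqrt{3\tau}\,\bar\sigma_N\Sigma_0^{1/2}G_i$ to the observations in the second half, with $G_i$ independent standard Gaussian vectors. Let $\widehat D(\tau)$ be $\widehat T_{2\rho}$ for these modified data minus $\widehat T_\rho$ for the original data. In Lemma 2.4(b), the two values of $s^2/r^2$ are $(\tau_0+3\tau)/4$ and $\tau_0$, multiplied by a common factor in $[1,C]$. By (2),
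$$\operatorname{sign}(\tau_0-\tau)\,\mathbb E\widehat D(\tau)\ge c|\tau_0-\tau|-C\rho.$$
The variance is $O(\rho^2)$. The sign of $\widehat D(\tau)$ therefore differs from that of $\tau_0-\tau$ with probability at most $C\min\{1,\rho^2/|\tau-\tau_0|^2\}$.

Let $\widehat\tau$ be the Lebesgue measure of $\{\tau\in[0,1]:\widehat D(\tau)>0\}$. Integration gives $\mathbb E|\widehat\tau-\tau_0|\le C\rho$. Take $\widehat\sigma^2=\widehat\tau\,\bar\sigma_N^2$ and use $\rho\bar\sigma_N^2=\sigma_N^2$. ∎

## 3 Imitation of Gaussian noise by convex ridges

We work in boundary cells of width $h$ and height $h^2$, rescaled to unit size. The noise to be imitated has variance slightly below $\rho^3$, and it must look independent at horizontal distances above $\rho$. A random boundary oscillating everywhere at this amplitude and wavelength would violate convexity. We place the oscillations inside rounded ridges instead. Signed combinations of ridges cancel their other effects on the likelihood. The positive and negative parts of the combination are then assigned to the two hypotheses.

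### 3.1 Results

**Theorem 3.1.** *Fix $\delta>0$ and a unit vector $e$, and let $\sigma\le N^{-\delta}\sigma_N$. There are probability measures $\pi_0,\pi_1$ on $\mathcal K$, depending on $N$ and $\sigma$, such that*
$$\mathrm{TV}\Big(\int P_{K,0}^{\otimes N}\,d\pi_0(K),\ \int P_{K,\sigma^2ee^\top}^{\otimes N}\,d\pi_1(K)\Big)\longrightarrow0.$$

This gives Theorem 2.1(ii) and the lower bound in Theorem 2.2 by the usual comparison of two mixtures.

For Corollary 2.3, take $\sigma=N^{-\delta/2}\sigma_N$. The density $f$ of $P_{K,\sigma^2ee^\top}$ is log-concave. The function $|K|f$ lies in $[0.1,0.3]$ on a set of volume at least $c\sigma$, and in $[0.7,1]$ on another such set. A uniform density has only one nonzero value, so its distance from $f$ is at least $c'\sigma$. Finally, $\alpha_d<1/2$ for $d\ge5$.

For the proof, fix $0<\varepsilon\le1/100$ and put
$$\Lambda=\rho^{-\varepsilon},\qquad q=2-4\varepsilon.$$
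Constants may now depend on $\varepsilon$, and $\rho$ is sufficiently small. The exponent in an expression $\Lambda^{O(1)}$ depends only on $d$. We choose $\varepsilon$ in terms of $\delta$ at the end.

### 3.2 The likelihood in one boundary cell

Let $Q,Q',Q''$ be the centered cubes in $\mathbb R^n$ with half sides $1,2,3$. Fix a smooth $\chi\ge0$ supported in $Q$ with $\sum_{j\in\mathbb Z^n}\chi(x-j)^2=1$.

For bounded $a$, let $\mathsf P_a$ be the law of the unit Poisson process on $\{(x,t):x\in Q'',\ t\le a(x)\}$. Write $X=\{(x_i,t_i)\}$ for a configuration and $X\pm\phi=\{(x_i,t_i\pm\phi(x_i))\}$. For constants $T\to\infty$, the measures $e^{|Q''|T}\mathsf P_T$ increase to a $\sigma$-finite measure $\Pi$. It agrees with $e^{|Q''|T}\mathsf P_T$ on configurations below $T$. Since $\mathsf P_a$ is $\mathsf P_T$ conditioned to have no point above $a$ when $T\ge\sup a$,
$$\frac{d\mathsf P_a}{d\Pi}(X)=e^{-\int a}\,\mathbf 1\{t_i\le a(x_i)\text{ for all }i\}.\tag{3}$$

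We hide the boundary behind a random function with components at every scale. Fix a smooth $0\le\beta\le1$ supported in $Q''$ and equal to one on $Q'$. Fix a smooth $b_0$ supported in $Q'$ and equal to one on $Q$, and put $b_l(x)=x_lb_0(x)$ for $1\le l\le n$. An *atom* is a function
$$s^{2+\varepsilon}b_l((x-z)/s),\qquad s\in\{\tfrac14,\tfrac18,\dots\},\quad z\in s\mathbb Z^n\cap[-\tfrac32,\tfrac32]^n,\quad 0\le l\le n.$$
Atoms are supported in $Q'$. Define
$$A=\Lambda^{-1}\Big(\xi_0\beta+\sum_{\text{atoms }\mathfrak b}\xi_{\mathfrak b}\,\mathfrak b\Big),\qquad L(X)=\mathbb P\{t_i\le A(x_i)\text{ for all }i\}.$$
The coefficients are independent. The variable $\xi_0$ is standard Gaussian, and the others have density proportional to $\exp(-1/(1-\xi^2))$ on $(-1,1)$. The sum over atoms has uniformly bounded $C^2$ norm. Write $\partial_i=\partial/\partial t_i$.

Call a $C^2$ function $\phi$ *admissible* if it is supported in $Q$ and
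$$|\phi|\le\Lambda^{-2},\qquad|\nabla\phi|\le\Lambda^{-2},\qquad\nabla^2\phi\preceq\Lambda^{-2}I.$$
There is no lower bound on its Hessian. The next proposition says that admissible changes of the boundary reproduce the generator of independent Gaussian errors.

**Proposition 3.2.** *There is a signed measure $\mu$ on admissible functions, of total variation at most $\Lambda^{O(1)}$, such that*
$$\mathcal R(X)=\int L(X-\phi)\,d\mu(\phi)-\frac{\rho^3}2\sum_i\chi(x_i)^2\partial_i^2L(X)$$
*vanishes where $L=0$ and satisfies*
$$\int|\mathcal R/L|^q\,L\,d\Pi\le\Lambda^{O(1)}\rho^{d+2q}.$$

The proof occupies the next three subsections.

### 3.3 Maximal points and smoothness

A point of $X$ over $Q'$ is *maximal* if no other point over $Q'$ satisfies $t_j\ge t_i+|x_i-x_j|$. Let $m$ be the number of maximal points. A maximal point is *active* if $x_i\in Q$. For an active point, let $d_1(i)\le d_2(i)$ be the horizontal distances to the two nearest other maximal points, each capped at one. Put
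$$\Delta=\min_{i\text{ active}}d_1(i)d_2(i).$$
Missing distances and empty minima are set equal to one.

Delete the nonmaximal points over $Q'$, and regard $L$ for the remaining configuration as a function $L^*(t)$ of the active heights. Let $t^0$ be the vector of actual heights. For admissible $\phi$, the function $A+\phi$ is $1/2$-Lipschitz on $Q'$. The deleted constraints are therefore redundant, with slack. Hence $L(X-\phi)=L^*(t^0-\phi(x))$, the derivatives of $L$ at active points are those of $L^*$, and its derivatives at deleted points vanish.

For a vector $\tau$ indexed by the active points, consider the finite combinations of atoms that equal $\tau$ at those points and vanish at the other maximal points. Let $\|\tau\|_*$ be the infimum of the $\ell^1$ norms of their coefficients.

**Lemma 3.3.** *(a) The coordinate vectors satisfy $\|e_i\|_*\le C\Delta^{-1-\varepsilon}$. Suppose $d_2(i)\ge\theta$ for all active $i$, and $\phi$ is supported in $Q$ with $|\phi|\le\theta^2$ and $|\nabla\phi|\le\theta$. Then $\|\phi(x)\|_*\le Cm\theta^{-\varepsilon}$.*

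*(b) At every $t$, $\ |\partial_{\tau^1}\cdots\partial_{\tau^k}L^*(t)|\le C_k\Lambda^k\prod_l\|\tau^l\|_*$.*

*(c) If $\|t-t^0\|_\infty\le\Lambda^{-1}$, then*
$$|\partial_iL^*(t)|\le C\Lambda L(X)^{9/10},\qquad|\partial_i\partial_jL^*(t)|\le C\Lambda^2\Delta^{-1-\varepsilon}L(X)^{9/10}.$$

*Proof.* (a) Fix an active $i$ and $\theta\le d_2(i)$. Let $c_d>0$ be small. If $d_1(i)\ge c_d\theta$, one atom of scale comparable to $\theta$ gives the value $\tau_i$ at $x_i$ and zero at all other maximal points. Its coefficient is at most $C\theta^{-2-\varepsilon}|\tau_i|$.

Otherwise, let $x_j$ be the nearest neighbor. Choose a scale $s\asymp\theta$ and the grid point $z$ nearest to $x_i$, so that $b_0((x-z)/s)$ equals one at $x_i,x_j$ and vanishes at the other maximal points. Multiplying by an affine function gives any values $\tau_i,\tau_j$ at the cost
$$C\theta^{-\varepsilon}\Big(\frac{|\tau_i|}{\theta^2}+\frac{|\tau_i-\tau_j|}{\theta\,d_1(i)}\Big).$$
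Take $\theta=d_2(i)$ for the first assertion. For the second, sum over the resulting single points and disjoint pairs.

(b) A translation of $t$ along $\tau$ is equivalent to a translation of finitely many coefficients $\xi_{\mathfrak b}$. Differentiate their joint density. Each derivative of the one-dimensional density, divided by that density, has moments of every order.

(c) Given the bounded coefficients, the constraints reduce to $\xi_0\ge\Theta(t)$. The threshold $\Theta$ is either identically $+\infty$ or $\Lambda$-Lipschitz in the sup norm. With $\bar\Phi$ the Gaussian survival function,
$$L^*(t)=\mathbb E\,\bar\Phi(\Theta(t)),\qquad\partial_jL^*(t)=\mathbb E\big[S_j\bar\Phi(\Theta(t))\big].$$
Here $S_j$ is the score from part (b), so $\|S_j\|_{10}\le C\Lambda\Delta^{-1-\varepsilon}$. Differentiate in $t_i$. Use $|\bar\Phi'(u+u')|\le C\bar\Phi(u)^{9/10}$ for $|u'|\le1$, followed by Hölder's inequality. ∎

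**Lemma 3.4.** *Under $\mathsf P_0$, the variable $m$ has all exponential moments, and*
$$\mathsf P_0(\Delta<s)\le Cs^d\log(1/s)\qquad(s\le1/2).$$
*The probability that two different pairs of maximal points have horizontal distances less than $s$ and $s'$, respectively, is at most $C(ss')^d$.*

*Proof.* Maximal points lie within height $4\sqrt n$ of the highest point over $Q'$. Thus $m-1$ is dominated by a Poisson variable of bounded mean. A point at height $t$ can be maximal only if $Q'\times(t+4\sqrt n,0]$ is empty, which has probability at most $Ce^t$.

Two maximal points satisfy $|t_i-t_j|<|x_i-x_j|$. A maximal neighbor within horizontal distance $s$ therefore lies in a set of volume $Cs^d$. Count tuples by the Mecke formula [11]. Two different pairs form a forest, which gives the last assertion. For $\Delta$, pairs contribute $Cs^d$ and triples contribute at most
$$C\int_0^1\int_0^1\mathbf 1_{uv<s}\,(uv)^{d-1}\,du\,dv\le C's^d\log(1/s).\qquad∎$$

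### 3.4 Ridges and three extrapolations

Let $U$ be the centered stationary Gaussian field on $\mathbb R^n$ with unit variance and spectral density proportional to $(1+|\xi|^2)^{-2-\varepsilon-n/2}$. This is a Matérn field, and we use the following standard facts [12, 13].

- Its paths are $C^2$. Its Cameron–Martin space is $H^{2+\varepsilon+n/2}$, in which all translates of atoms have uniformly bounded norm.
- Its covariance is $\mathsf r(x)=E_1(|x|^2)+|x|^{4+2\varepsilon}E_2(|x|^2)$, with $E_1,E_2$ entire. Also $1-|\mathsf r(x)|\ge c\min(1,|x|^2)$.
- Let $\mathcal G$ be the event that the $C^2$ norm of $U$ on $\{|x|\le1/\rho\}$ is at most $\Lambda$. Gaussian concentration and a union bound give $\mathbb P(\mathcal G^c)\le e^{-c\Lambda^2}$.

Choose a smooth $F_0$ with $F_0(u)=-|u|$ for $|u|\ge1$ and $F_0''<0$ on $(-1,1)$. Choose a nonzero smooth $\psi$ supported in $[-1/2,1/2]$, so small that $F_{\pm1}=F_0\pm\psi$ are concave. Put
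$$H(z,\varrho)=\varrho^{-1}\,\mathbb E\big[\psi(U(0)/\varrho)\,\psi(U(\varrho z)/\varrho)\big],$$
$$H_0(z)=(2\pi)^{-1/2}\,\mathbb E\int\psi(s)\,\psi(s+\nabla U(0)\cdot z)\,ds.$$
We have $H_0(0)>0$. By Plancherel's formula, $H_0$ is the Fourier transform of a finite measure with moments of every order. Expanding the Gaussian density of $\nabla U(0)\cdot z$ expresses $H_0(z)$, for $z\neq0$, as a convergent series in positive odd powers of $1/|z|$.

Fix the integ $J=\lceil(6d+50)/\varepsilon\rceil$. There is a finite set $\Gamma\subset(0,\infty)$, independent of $\rho$, such that
$$H(z,\varrho)=H_0(z)+\sum_{p\in\Gamma}H_p(z)\varrho^p+O(\Lambda^{-J})\qquad(|z|\le\Lambda^4,\ \varrho\le\rho^{1/4}).\tag{4}$$
To prove this, put $V=(1-\mathsf r(\varrho z))/(2\varrho^2)$. The half sum and half difference of the two field values are independent, with variances $1-\varrho^2V$ and $\varrho^2V$. Hence
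$$H(z,\varrho)=\int\frac{\exp\{-\varrho^2s^2/(2(1-\varrho^2V))\}}{\sqrt{2\pi(1-\varrho^2V)}}\ \mathbb E\big[\psi(s-\sqrt VG)\psi(s+\sqrt VG)\big]ds,$$
with $G$ standard Gaussian. The last expectation is supported in $|s|\le1/2$ and has bounded derivatives of all orders in $V\ge0$, by the heat equation. The covariance formula shows that $V-V|_{\varrho=0}$ equals $|z|^2$ times a series in a discrete set of powers of $\varrho|z|$, all of exponent at least two. Taylor expansion in $\varrho^2$ and $V-V|_{\varrho=0}$ gives (4), since $\varrho(1+|z|)^2\le\Lambda^{-1}$.

Choose finitely supported signed measures $\lambda_1,\lambda_2,\lambda_3$ on $(0,1]$ with
$$\int d\lambda_1=1,\qquad\int y^p\,d\lambda_1=0\quad(1\le p\le J),$$
$$H_0(0)\int y^3\log y\,d\lambda_2=\frac12,\qquad\int y^p\,d\lambda_2=0\quad(0\le p\le J),$$
$$\int d\lambda_3=1,\qquad\int y^{-p}\,d\lambda_3=0\quad(p\in\Gamma).$$
In the first two lines $p$ is an integer. These measures exist because the functions in each line are linearly independent. They will perform Richardson extrapolation in the amplitude, width and spacing of the ridges.

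Define
$$\kappa(z)=\int y^3H_0(z/y)\,d\lambda_2(y),\qquad\Psi(z)=-\int y^3\int_y^1H_0(z/r)\,\frac{dr}r\,d\lambda_2(y).$$
Then $\kappa(0)=0$ and $\Psi(0)=1/2$. The expansion of $H_0$ at infinity shows that $|\kappa(z)|\le C(1+|z|)^{3-J}$. Since $\int y^3d\lambda_2=0$, we have $\Psi(z)=\int_0^1\kappa(z/r)\,dr/r$, so $\Psi$ obeys the same bound. With $r_1=\rho^{2/3}$,
$$\Psi(z/\rho)=\Psi(z/r_1)-\int_\rho^{r_1}\kappa(z/r)\,\frac{dr}r.\tag{5}$$
Moreover, $\Psi(z)=\int\cos(\xi\cdot z)\,d\nu(\xi)$ for a finite signed measure $\nu$ with absolute moments of every order. We realize each term on the right of (5) by admissible functions.

**The smooth term.** Put $a=y_1\rho^{7/5}$ and $\phi(x)=a\chi(x)\cos(\xi\cdot x/r_1+\varsigma)$, with $\varsigma$ uniform on $[0,2\pi]$. For $|\xi|\le\Lambda$ this function and its negative are admissible. Define $\mu_*$ by its action on a bounded functional $\mathcal F$:
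$$\int\mathcal F\,d\mu_*=\iint_{|\xi|\le\Lambda}\frac2{a^2}\,\mathbb E\big[\mathcal F(\phi)+\mathcal F(-\phi)-2\mathcal F(0)\big]\,d\nu(\xi)\,d\lambda_1(y_1).$$

**The ridge terms.** For $\rho\le r\le r_1$, put $\theta=\rho/r\in[\rho^{1/3},1]$ and
$$a=y_1\Lambda^{-4},\qquad\vartheta=y_3\theta,\qquad w=y_2r\vartheta\le\rho,\qquad u(x)=\vartheta^2U(x/\vartheta).$$
For $k=-1,0,1$, let
$$\phi_k(x)=a\,\chi(x)\,w\,F_k(u(x)/w).$$
These functions have a rounded ridge along the zero set of $u$. On $\mathcal G$,
$$|\phi_k|\le C\Lambda^{-3}\theta^2,\qquad|\nabla\phi_k|\le C\Lambda^{-3}\theta,\qquad\nabla^2\phi_k\preceq C\Lambda^{-3}I.\tag{6}$$
The Hessian bound holds because the only large term, $a\chi w^{-1}F_k''(u/w)\,\nabla u\,\nabla u^\top$, is negative semidefinite. Thus the $\phi_k$ are admissible. Define
$$\int\mathcal F\,d\mu_r=\int\frac{\mathbb E\big[\mathbf 1_{\mathcal G}\big(\mathcal F(\phi_1)+\mathcal F(\phi_{-1})-2\mathcal F(\phi_0)\big)\big]}{a^2\vartheta r^3}\,d\lambda_1(y_1)\,d\lambda_2(y_2)\,d\lambda_3(y_3).$$

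The measure in Proposition 3.2 is
$$\mu=\rho^3\Big(\mu_*-\int_\rho^{r_1}\mu_r\,\frac{dr}r\Big).$$
Its total variation is at most $C\rho^{1/5}+C\Lambda^8\int_\rho^{r_1}(\rho/r)^2\,dr/r\le C'\Lambda^8$.

### 3.5 The error in one cell

For a kernel $k$, write
$$\mathcal A[k]=\sum_{i,j}\chi(x_i)\chi(x_j)\,k(x_i-x_j)\,\partial_i\partial_jL(X).$$
By (5), $\mathcal R=\mathcal R_0+\mathcal R_*-\int_\rho^{r_1}\mathcal R_r\,dr/r$. Here $\mathcal R_0$ is the part of $\rho^3\mathcal A[\Psi(\cdot/\rho)]$ with $i\ne j$, and
$$\mathcal R_*=\rho^3\Big(\int L(X-\phi)\,d\mu_*-\mathcal A[\Psi(\cdot/r_1)]\Big),\qquad \mathcal R_r=\rho^3\Big(\int L(X-\phi)\,d\mu_r-\mathcal A[\kappa(\cdot/r)]\Big).$$

#### 3.5.1 A bound for every configuration

Each of $\mathcal R_0,\mathcal R_*,\mathcal R_r$ is bounded in absolute value by
$$\Lambda^{O(1)}m^2\big(\rho^2+\rho^3\Delta^{-1-\varepsilon}\big)L^{9/10}.\tag{7}$$
For the terms $\mathcal A[k]$ and the second differences defining $\mu_*$, this is the second estimate of Lemma 3.3(c).

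For $\mu_r$, the values $\phi_{\pm1}(x_i)$ and $\phi_0(x_i)$ differ by at most $Caw$. They differ only when $|u(x_i)|\le w$, which has probability at most $Cw/\vartheta^2$. The first estimate of Lemma 3.3(c) bounds the contribution by
$$\frac{C\rho^3}{a^2\vartheta r^3}\cdot m\Lambda aw\cdot\frac w{\vartheta^2}\,L^{9/10}\le C'\Lambda^5m\rho^2L^{9/10}.$$

#### 3.5.2 Cancellation outside rare configurations

Call an error *negligible* if it is $O(C^m\rho^{-20}\Lambda^{-J})$. By the choice of $J$, it is then $O(C^m\rho^{6(d+4)})$. Put
$$E_*=\{\Delta<\rho\Lambda^3\}.$$
Throughout this subsection assume $X\notin E_*$. By Lemma 3.3, coordinate derivatives of $L^*$ of order $k$ are at most $C_k(\rho\Lambda)^{-k}$.

Distinct active points are at distance at least $\rho\Lambda^3$, so $\mathcal R_0$ is negligible by the decay of $\Psi$. For $\mathcal R_*$, expand $L^*$ in the amplitude through order $J+2$. The quadratic term gives $\mathcal A[\Psi(\cdot/r_1)]$, up to the negligible tail of $\nu$. Integration against $\lambda_1$ removes the higher terms, and the remainder is negligible.

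For $\mathcal R_r$, put
$$\Delta_\theta=\min_{i\text{ active}}\,(d_1(i)\wedge\theta)(d_2(i)\wedge\theta).$$
We show that $\mathcal R_r$ is negligible in each of two cases.

*Case 1: $\Delta_\theta\ge\rho\Lambda^3$.* Distinct active points are at distance at least $r\Lambda^3$. Since $\kappa(0)=0$, the term $\mathcal A[\kappa(\cdot/r)]$ is negligible. In the integral against $\mu_r$, replace $L$ by $L^*$ and then remove $\mathbf 1_{\mathcal G}$, at negligible cost.

Let $p$ be the density of the vector $(u_i)=(u(x_i))$ of active values. Apply the interpolation of Lemma 3.3(a) to the points $x_i/\vartheta$, using translates of atoms. It gives Cameron–Martin shifts that translate a single $u_i$ by one and have norm at most
$$C\vartheta^{-2}(\Delta_\theta/\vartheta^2)^{-1-\varepsilon}\le C'(\rho\Lambda)^{-1}.$$
Differentiation of the Cameron–Martin density yields
$$\|\partial^\alpha p\|_{L^1}\le C_{|\alpha|}(\rho\Lambda)^{-|\alpha|}.\tag{8}$$

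Fix $k,a,\vartheta$, and consider
$$W(w)=\int p(u)\,L^*\Big(\big(t_i^0-a\chi(x_i)wF_k(u_i/w)\big)_i\Big)\,du.$$
Split each coordinate into $u_i<-w$, $|u_i|\le w$ and $u_i>w$. In the middle interval substitute $u_i=wv_i$, with $|v_i|\le1$. In the outer intervals substitute $u_i=\pm(w+v_i)$, with $v_i>0$. On each of the at most $3^m$ pieces, the arguments of $p$ and $L^*$ are affine in $w$ with bounded slopes.

If $S$ is the set of middle coordinates, the piece equals $w^{|S|}W_S(w)$. Use the bound $|\partial^\alpha p|\le\int|\partial_S\partial^\alpha p|\,du_S$, where $\partial_S$ differentiates once in each coordinate of $S$. Together with (8), it gives
$$|W_S^{(l)}(w)|\le Cm^l(\rho\Lambda)^{-|S|-l}\qquad(|S|+l\le J+1).$$
A piece with $|S|>J$ is at most $C\Lambda^{-J-1}$, by the same bound for $J+1$ of its middle coordinates. Thus on $(0,\rho]$ the function $W$ is a polynomial of degree at most $J$ plus a negligible error. Since $w$ is proportional to $y_2$, integration against $\lambda_2$ removes the polynomial.

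*Case 2: $d_2(i)\ge\theta$ for every active $i$.* On $\mathcal G$, (6) and Lemma 3.3(a) give $\|\phi_k(x)\|_*\le Cm\Lambda^{-2}$. Each derivative of $L^*$ along $\phi_k$ therefore costs at most $Cm/\Lambda$. Expand in the amplitude through order $J+2$. The second difference removes orders zero and one, and $\lambda_1$ removes orders three through $J+2$.

The quadratic term has coefficients $a^2w^2\chi(x_i)\chi(x_j)\psi(u_i/w)\psi(u_j/w)$. After removing $\mathbf 1_{\mathcal G}$, we obtain $\mathcal A[\widetilde\kappa(\cdot/r)]$ up to a negligible error, where
$$\widetilde\kappa(z)=\iint y_2^3\,H(z/y_2,\ y_2\varrho_0)\,d\lambda_2(y_2)\,d\lambda_3(y_3),\qquad\varrho_0=\frac r{y_3\theta}\in[\rho,C\rho^{1/3}].$$
It remains to show that $\widetilde\kappa-\kappa=O(\rho^{-1}\Lambda^{-J})$ uniformly. For $|z|\le\Lambda^3$, this follows from (4) and the choice of $\lambda_3$.

For $|z|>\Lambda^3$, the function $\kappa$ already has this size. The integrand defining $\widetilde\kappa$ equals
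$$y_2^4\varrho_0\iint\psi(v)\psi(v')\,p_2(y_2\varrho_0v,\ y_2\varrho_0v')\,dv\,dv',$$
where $p_2$ is the density of $(U(0),U(\varrho_0z))$. This density does not depend on $y_2$, and its covariance is at least $c(\varrho_0\Lambda^3)^2I$. Its Taylor terms through order $J-4$ are removed by $\lambda_2$. The remainder is $O(\varrho_0^{-1}\Lambda^{-3(J-3)})$, as required.

#### 3.5.3 The remaining configurations

Let $E_r$ be the event that $X\notin E_*$ and both cases fail. Since $\theta^2>\rho\Lambda^3$, the inequalities $\Delta_\theta<\rho\Lambda^3\le\Delta$ force a pair of maximal points at distance less than $r\Lambda^3$. Failure of Case 2 supplies two pairs at distance less than $\theta$, and at least one differs from the first pair. Since $r\theta=\rho$, Lemma 3.4 gives
$$\mathsf P_0(E_r)\le C\Lambda^{3d}\rho^d.$$

Where an error is negligible, take a geometric mean of that bound and (7), with weights $1/6$ and $5/6$. We obtain $|\mathcal R|\le\mathcal BL^{3/4}$, where
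$$\mathcal B=\Lambda^{O(1)}\Big(m^2\rho^3\Delta^{-1-\varepsilon}\mathbf 1_{E_*}+m^2\rho^2\int_\rho^{r_1}\mathbf 1_{E_r}\frac{dr}r+C^m\rho^{d+4}\Big).$$
Remove the powers of $m$ by Hölder's inequality, with exponent $1+\varepsilon$ on the other factor. Since $(1+\varepsilon)^2q<2\le d$, Lemma 3.4 gives
$$\int\mathcal B^q\,d\mathsf P_0\le\Lambda^{O(1)}\rho^{d+2q}.$$

The function $\mathcal B$ is invariant under vertical translations. If the highest point has height in $(T-1,T]$ with $T\ge3$, then $L\le e^{-(T-2)^2/2}$. Summing over integers $T$ in the definition of $\Pi$ gives
$$\int|\mathcal R/L|^qL\,d\Pi\le\int\mathcal B^qL^{1/2}\,d\Pi\le C\int\mathcal B^q\,d\mathsf P_0.$$
This proves Proposition 3.2. The same summation and Lemma 3.3(c) show that $\sum_i\chi(x_i)^2|\partial_i^2L|$ is $\Pi$-integrable.

### 3.6 From one cell to the body

Recall that $\eta=\sigma/h^2$, and put $\omega=\eta^2/\rho^3\le N^{-2\delta}$. Choose $\varepsilon$ so small that $\omega\Lambda^{O(1)}\to0$ for every exponent occurring below.

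We cancel the exponential factor in (3) by tilting. Let $\widetilde A$ have the law of $A$ weighted by $e^{\int A}/Z_A$, where $Z_A=\mathbb Ee^{\int A}\ge1$. Its atom coefficients remain bounded, and its Gaussian coefficient acquires a bounded mean. Put
$$d\widetilde\mu(\phi)=\omega\,e^{\int\phi}\,d\mu(\phi).$$
By (3), the mixture of $\mathsf P_{\widetilde A+\phi}$ has $\Pi$-density $e^{-\int\phi}L(X-\phi)/Z_A$.

Translate the cell to each $j\in\mathbb Z^n$ with $\|j\|_\infty\le1/h+1$. There are $O(M)$ cells. We use a subscript $j$ for translated objects and take the Poisson processes over a cube containing all the cells. Let $\mathsf P$ be the mixture law with boundary $\sum_j\widetilde A_j$, where the summands are independent.

For $0\le s\le1$, define a Markov kernel $\mathsf K_s$ by two operations.

1. In each cell, shift the configuration vertically by a compound Poisson sum of functions with intensity $s\widetilde\mu_j^++(1-s)\widetilde\mu_j^-$.
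2. Give the points independent vertical Gaussian errors of variance $(1-s)\eta^2\sum_j\chi_j(x)^2$.

These operations preserve horizontal positions, and they all commute. The law $\mathsf P\mathsf K_1$ has a random hard boundary and no noise. The law $\mathsf P\mathsf K_0$ has a random boundary and noise variance $\eta^2$ over $[-1/h,1/h]^n$.

**Lemma 3.5.** $\mathrm{TV}(\mathsf P\mathsf K_0,\mathsf P\mathsf K_1)\to0$.

*Proof.* Consider $F(X)=\prod_i(1+f(x_i,t_i))$, with $f$ smooth and compactly supported and $-1\le f\le0$. These functions determine finite signed measures on configurations. Their images under our kernels are mixtures of such products with smooth, Gaussian-decaying dependence on $t$. We have $\frac d{ds}\mathsf K_sF=\sum_j\mathsf G_j\mathsf K_sF$, where
$$\mathsf G_jF(X)=\int\big(F(X+\phi)-F(X)\big)\,d\widetilde\mu_j(\phi)-\frac{\eta^2}2\sum_i\chi_j(x_i)^2\partial_i^2F(X).$$

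Divide the cells into $7^n$ classes according to $j$ modulo $7$. For one class $\mathcal C$, let $\mathsf P^{\mathcal C}$ have boundary $\sum_{j\in\mathcal C}\widetilde A_j$. Absorb the shifts by all other $\widetilde A_j$ into $\mathsf K_s$, obtaining a kernel $\mathsf K_s^{\mathcal C}$. The cubes $j+Q''$ with $j\in\mathcal C$ are disjoint, so their configurations $X_j$ are independent under $\mathsf P^{\mathcal C}$.

Move $\mathsf G_j$ onto the likelihood. For the jumps, use the density of $\mathsf P_{\widetilde A+\phi}$ given above. For the derivatives, use the Mecke formula, which also holds for $\Pi$, and integrate by parts twice in the height of the added point. There are no boundary terms: $L$ is constant when that height is sufficiently negative, and $L$ and its derivative decay as it tends to $+\infty$. This gives
$$\mathsf P^{\mathcal C}\mathsf G_j=S_j\,\mathsf P^{\mathcal C},\qquad S_j=\omega\,\frac{\mathcal R(X_j)}{L(X_j)}-\int d\widetilde\mu.$$
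Taking $F=1$ shows that $S_j$ has mean zero. Consequently
$$\mathsf P\mathsf K_1-\mathsf P\mathsf K_0=\int_0^1\sum_{\mathcal C}\Big[\Big(\sum_{j\in\mathcal C}S_j\Big)\mathsf P^{\mathcal C}\Big]\mathsf K_s^{\mathcal C}\,ds.$$

Markov kernels contract total variation. The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum S_j|^q\le2\sum\mathbb E|S_j|^q$ for independent centered variables and $1\le q\le2$. By Proposition 3.2 and $M=\rho^{-d-4}$, the distance is at most
$$C\omega\big(M\Lambda^{O(1)}\rho^{d+2q}\big)^{1/q}\le\omega\Lambda^{O(1)}\longrightarrow0.\qquad∎$$

*Proof of Theorem 3.1.* Rotate so that $e$ is vertical. Under either $\mathsf P\mathsf K_0$ or $\mathsf P\mathsf K_1$, the number of jumps in a cell is Poisson with mean at most one. With probability tending to one, every cell has at most $\Lambda$ jumps and a Gaussian coefficient of size at most $\log N$. The cells have bounded overlap. By admissibility, the total boundary function $Y$ then satisfies
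$$|Y|\le1,\qquad\nabla^2Y\preceq n^{-1}I.$$
Condition on this event, which changes either mixture by $o(1)$.

Take independent copies $Y^+,Y^-$, put $a_0(x)=2-|x|^2/(2n)$, and define
$$K=\Big\{(x,t):x\in[-1,1]^n,\ \ -a_0(x)-h^2Y^-(x/h)\le t\le a_0(x)+h^2Y^+(x/h)\Big\}.$$
The Hessian bound makes $K$ convex, and $B(1)\subset K\subset B(2d)$. Let $\pi_0$ be its law when $Y^\pm$ come from the noiseless mixture $\mathsf P\mathsf K_1$. Let $\pi_1$ be its law when they come from $\mathsf P\mathsf K_0$.

First observe a Poisson process of intensity $N$ on $K$, with vertical noise of standard deviation $\sigma$ under $\pi_1$. The side walls are unaffected by this noise. On $\{t>0\}$, moving the lower boundary to $-\infty$ changes the intensity by at most $CNe^{-c/\sigma^2}$ in $L^1$. Since $Nh^{n+2}=1$, the map
$$(x,t)\longmapsto\big(x/h,\ (t-a_0(x))/h^2\big)$$
turns the resulting process into a fixed restriction of the experiment in Lemma 3.5. The same holds, independently, on $\{t<0\}$. The two Poisson mixtures are therefore at total variation distance $o(1)$.

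Finally, $|K|>2$, so the process has at least $N$ points with probability tending to one. Selecting $N$ of them at random is a Markov kernel that does not depend on $K$. Given $K$, it produces $N$ independent observations of the required law. This proves Theorem 3.1, and with it all the lower bounds of Section 2.1. ∎
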